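# Computer model calibration without a smoothness bound on the discrepancy

Claude

*Autonomous unpublished manuscript*

**Summary.** The calibration method of Plumlee (2019) needs a bound on a smoothness norm of the model discrepancy. We show that the bound can be discarded when three other things are known: the range of the response, the variance of the normal errors, and a constant $M$ such that each input has conditional law at least $1/M$ times the measure that defines the best parameter. The input law is otherwise unknown. The resulting confidence set is valid at every sample size for every measurable response, and it is consistent for independent, identically distributed inputs. We then determine how accurate such a set can be. Under interiority conditions on the response and the input density, and given suitable pilot estimates, our set excludes a sequence of parameters with probability tending to 1 whenever any valid set does. This holds for arbitrary parameter spaces. For regular finite-dimensional models the critical distance is $n^{-1/4}$, and our set attains the largest possible limiting exclusion probability in all directions at once.

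*Keywords*: Covariate shift; Honest confidence set; Model discrepancy; Power envelope; Uncertainty quantification

## 1. Introduction

A computer model seldom reproduces a physical system exactly. Calibration therefore seeks the parameter whose output is closest to the system's response, on average over the inputs of interest. The response is measured at only finitely many inputs, so inference must limit what the discrepancy between model and system can do elsewhere.

Kennedy and O'Hagan (2001) did this with a prior distribution. Tuo and Wu (2015) and Wong *et al.* (2017) used regularity conditions and large samples. Plumlee (2019) asked for two properties together: *confidence*, or coverage at every sample size, and *consistency*, or eventual exclusion of every suboptimal parameter. His conservative and consistent set has both, provided that a reproducing kernel norm of the discrepancy is at most a given $\eta$. He identified this input as the main difficulty of the method and proposed estimating it, but the finite sample guarantee does not extend to the estimate.

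This paper asks whether the two properties can be had with no such bound, and what the best achievable accuracy then is. There is reason for pessimism. When the input law is unknown and no smoothness is imposed, even a population mean generally has no valid confidence interval that shrinks (Robins and Ritov, 1997).

Plumlee's setting has a further feature, however: the error distribution is known. Fine-scale variation in the discrepancy may be invisible in the fitted mean, but it inflates the residual variance. Suppose that the errors are normal with known variance $\sigma^2$, that the response has a known range, and that the inputs satisfy a known overlap bound. We obtain three results.

(a) *Confidence and consistency.* There is a set that has confidence for every measurable response. It is consistent when the inputs are independent and identically distributed (theorems 1 and 2).

(b) *A limit on accuracy.* Let $\Delta(\theta)$ be a weighted $L^4$-distance from the true response to the responses for which $\theta$ is optimal. Under interiority conditions, no valid set excludes $\theta_n$ with probability tending to 1 unless $n\Delta(\theta_n)^4\to\infty$. Under a further Lindeberg-type condition, which regular models satisfy, the exclusion probability is asymptotically at most
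$$\Phi\left\{\sqrt{\frac n2}\,\frac{\Delta(\theta_n)^2}{\sigma^2}-z_\alpha\right\}.\tag{1}$$
Here $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$ (theorem 3).

(c) *Attainment.* Given suitable pilot estimates, a single set attains both limits whenever $n\Delta(\theta_n)^4$ stays away from 0 (theorem 4).

Results (b) and (c) are the main contribution. They concern each individual truth, not a worst case. For regular models they give a set that is asymptotically uniformly most accurate at the scale $n^{-1/4}$, in any dimension. For those models, on a cube, the limit persists even if coverage is required only for infinitely differentiable responses and input densities (theorem 5). Result (a) combines Plumlee's construction with the known technique of estimating the loss of a pilot fit.

Section 2 gives the setting and Section 3 builds the sets. Sections 4 and 5 treat consistency and accuracy. Section 6 shows that none of the known quantities can simply be dropped. Sections 7 and 8 discuss other methods and open cases. Longer proofs are in the appendices.

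## 2. Setting and notation

### 2.1. Data and assumptions

The input space $\mathbb X$ is a standard Borel space with a known probability measure $\mu$, which describes the intended use of the model. We write $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. The data are
$$Y_i=y(x_i)+e_i,\qquad i=1,\ldots,n.$$

**Assumption 1.**

(i) The response $y$ is measurable and has a known range, rescaled to be $[0,1]$.

(ii) The errors are independent $N(0,\sigma^2)$ variables, independent of the inputs, and $\sigma>0$ is known.

(iii) For a known $M>1$, all $i$ and all measurable $A$,
$$\mathbb P(x_i\in A\mid x_1,\ldots,x_{i-1})\geqslant \mu(A)/M.$$

For independent draws from a law $\nu$, part (iii) is the overlap condition of Plumlee's consistency theorem, with the constant now known. It also permits dependent or drifting inputs.

### 2.2. The best parameter and its cell

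The computer model is a known family $\{f_\theta:\theta\in\Theta\}$ that is bounded in $L^2(\mu)$. The set $\Theta$ is arbitrary. Put $l(z,f)=\|z-f\|_\mu^2$, and let $\Theta^*$ be the set of minimizers of $l(y,f_\theta)$. The *cell* of $\theta$ is
$$C_\theta=\{z:\mathbb X\to[0,1]\text{ measurable, with } l(z,f_\theta)\leqslant l(z,f_t)\text{ for all }t\in\Theta\}.$$
This is Plumlee's optimality constraint without the norm bound. Each inequality is linear in $z$, so $C_\theta$ is convex, and it is closed in $L^4(\mu)$. Also, $\theta\in\Theta^*$ exactly when $y\in C_\theta$.

**Definition 1.** A possibly randomized set $S$ *has confidence* if $\mathbb P(\theta\in S)\geqslant1-\alpha$ for every $\theta\in\Theta^*$, under every response and input mechanism allowed by assumption 1.

## 3. Sets with confidence

### 3.1. A ball certified by the residuals

The first $n_0<n$ observations form a pilot sample. Sums over $i$ run over the other $n_1=n-n_0$ observations.

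Use the pilot sample to choose a bounded weight function $a\geqslant0$, a bounded centre function $c$ and a number $\beta\in(0,\alpha)$. Let $q$ be the $(\alpha-\beta)$-quantile of $\sum a(x_i)e_i^2$, given the pilot sample and all the inputs. This is a known weighted $\chi^2$-quantile. With $\bar a=\sup a$ and $b=\sup\max(|c|,|1-c|)$, define
$$T=\sum a(x_i)\{Y_i-c(x_i)\}^2,\qquad L=(2\sigma^2+b^2/2)\,\bar a\log(1/\beta),$$
$$\rho=L^{1/2}+(T-q+L)_+^{1/2}.$$

**Lemma 1.** Under assumption 1, with probability at least $1-\alpha$,
$$\frac{n_1}{M}\int a(y-c)^2\,\mathrm d\mu\leqslant\rho^2.$$

*Proof.* Condition on the pilot sample. Call the left-hand side $u$ and put $\delta=y-c$. If $u\leqslant L$ there is nothing to prove. Otherwise set
$$t=(L/u)^{1/2}<1,\qquad \gamma=\frac{t}{(2\sigma^2+b^2/2)\bar a}.$$
Write $T=\sum a(x_i)e_i^2+R$, where $R=\sum R_i$ and $R_i=a(x_i)\{\delta(x_i)^2+2\delta(x_i)e_i\}$.

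Given $x_i$ and the earlier data, $\exp(-\gamma R_i)$ has mean $\exp\{-\psi(x_i)\}$, where $\psi=\gamma a\delta^2(1-2\gamma a\sigma^2)\geqslant0$. Moreover
$$1-e^{-\psi}\geqslant\psi(1-\psi/2)\geqslant\gamma a\delta^2(1-2\gamma a\sigma^2)(1-\gamma ab^2/2)\geqslant(1-t)\gamma a\delta^2.$$
Apply assumption 1(iii) to the non-negative function $1-e^{-\psi}$. Given the earlier data, the mean of $\exp(-\gamma R_i)$ is then at most $1-(1-t)\gamma u/n_1$. Hence $\mathbb E\exp(-\gamma R)\leqslant\exp\{-(1-t)\gamma u\}$.

By Markov's inequality, with probability at least $1-\beta$,
$$R\geqslant(1-t)u-L/t=u-2(uL)^{1/2}.$$
Also $\sum a(x_i)e_i^2\geqslant q$ with probability at least $1-\alpha+\beta$. On both events $T-q+L\geqslant(u^{1/2}-L^{1/2})^2$, which gives the claim. □

We may choose $(a,c,\beta)$ separately for each $\theta$. We retain $\theta$ when
$$\inf_{z\in C_\theta}\frac{n_1}{M}\int a(z-c)^2\,\mathrm d\mu\leqslant\rho^2.\tag{2}$$
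A parameter with an empty cell is discarded.

### 3.2. Ball set

Let $\hat y$ be any pilot estimate with values in $[0,1]$. The *ball set* BS uses rule (2) with $a=1$, $c=\hat y$ and $\beta=\alpha/2$.

### 3.3. Offset set

Greater accuracy comes from moving the centre away from the cell under test and weighting the inputs at which that cell disagrees with the fit. For a function $\omega$ lying between two positive constants, define the norm
$$\|s\|_\omega=\left\{\frac1M\int s^4\,\omega(1+\omega)\,\mathrm d\mu\right\}^{1/4}.$$
Let $\hat\omega$ be any such function computed from the pilot sample. Section 5 says what it should estimate.

Let $\hat z$ be the point of $C_\theta$ nearest to $\hat y$ in $\|\cdot\|_{\hat\omega}$. It exists and is unique up to null sets, by uniform convexity, and we fix a measurable version. Put $\hat s=\hat z-\hat y$ and
$$\tau=\min\{t\geqslant1/n:\ n\,\mu(|\hat s|>t)\leqslant t\}.$$
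Note that $\tau\leqslant1$. The *offset set* OS uses rule (2) with
$$c=\hat y-\hat\omega\hat s,\qquad a=\hat\omega\hat s^2\,\mathbf 1(|\hat s|\leqslant\tau),\qquad\beta=\alpha\tau/2.\tag{3}$$

**Theorem 1.** BS and OS have confidence for every $n$, every computer model and every choice of the pilot estimates.

*Proof.* If $\theta\in\Theta^*$, then $y\in C_\theta$. Apply lemma 1. □

The proof also shows that confidence survives an inexact computation of $\hat z$, or the replacement of the infimum in rule (2) by a lower bound. One may, for example, compare $\theta$ with only finitely many other parameters.

## 4. Consistency

**Theorem 2.** Let assumption 1 hold with inputs drawn independently from $\nu$, and let $n_0\leqslant n/2$. The level may vary with $n$, subject to $\log(2/\alpha)\leqslant n$. Then
$$\sup_{\theta\in\mathrm{BS}}\Big\{l(y,f_\theta)-\inf_t l(y,f_t)\Big\}=O_{\mathrm p}(r_n),\qquad r_n=\|\hat y-y\|_{L^2(\nu)}+\left\{\frac{\log(2/\alpha)}n\right\}^{1/4}.$$

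*Proof.* The $\chi^2$ lower tail bound of Laurent and Massart (2000) gives
$$q\geqslant\sigma^2\big[n_1-2\{n_1\log(2/\alpha)\}^{1/2}\big].$$
Chebyshev's inequality gives $T=n_1\sigma^2+n_1\|\hat y-y\|^2_{L^2(\nu)}+O_{\mathrm p}(n^{1/2})$. Thus $\rho/n_1^{1/2}=O_{\mathrm p}(r_n)$.

Since $\mu\leqslant M\nu$, every $\theta\in\mathrm{BS}$ has some $z\in C_\theta$ with $\|z-y\|_\mu=O_{\mathrm p}(r_n)$, uniformly in $\theta$. For such a $z$ and every $t$,
$$l(y,f_\theta)-l(y,f_t)\leqslant2\langle z-y,f_\theta-f_t\rangle.$$
The model is bounded in $L^2(\mu)$, so the result follows. □

On the real line there are regression estimates that are $L^2(\nu)$-consistent for every $\nu$ and every bounded measurable $y$ (Stone, 1977). A Borel embedding transfers them to $\mathbb X$. With such a pilot and $n_0\to\infty$, BS is consistent with no smoothness at all.

Suppose instead that some discrepancy $y-f_\theta$ lies in the reproducing kernel Hilbert space of a bounded kernel, with unknown norm. Kernel ridge regression on half of the data, with penalty $n^{-1/2}$, has $L^2(\nu)$-error $O_{\mathrm p}(n^{-1/4})$ (see Mourtada and Rosasco (2022)). For fixed $\alpha$, this is then also the rate in theorem 2.

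## 5. Accuracy

### 5.1. The limit for all sets

The next assumption describes the truth at which accuracy is measured. Confidence is still required under all of assumption 1.

**Assumption 2.** The measure $\mu$ has no atoms, and $\epsilon\leqslant y\leqslant1-\epsilon$ for some $\epsilon>0$. The inputs are independent draws from a law $\nu\ll\mu$ for which
$$\omega=\left(M\frac{\mathrm d\nu}{\mathrm d\mu}-1\right)^{-1}$$
lies between two positive constants.

If $\nu$ is written as $\mu/M$ plus a remainder, then $\omega(x)$ is the odds that an input at $x$ came from the first component. We have
$$\mathrm d\nu=\frac{1+\omega}{M\omega}\,\mathrm d\mu,\qquad \|s\|_\omega^4=\int(\omega s^2)^2\,\mathrm d\nu.\tag{4}$$
Let $y+s_\theta$ be the point of $C_\theta$ nearest to $y$ in this norm, and put
$$\Delta(\theta)=\|s_\theta\|_\omega,$$
with $\Delta(\theta)=\infty$ for an empty cell. Call a sequence $\theta_n$ *diffuse* if $n\,\mu(|s_{\theta_n}|>t)\to0$ for every $t>0$.

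Inputs from the remainder can disguise the response at the inputs that matter. The following lemma makes this precise.

**Lemma 2.** Let $\mu$ have no atoms, let $S$ have confidence and let $z\in C_\theta$. Let $Q$ be a law on $\mathbb X\times[0,1]$ whose first marginal has no atoms. Define a law $P_1$ for $(x,Y)$ as follows, with $e\sim N(0,\sigma^2)$:

- with probability $1/M$, draw $x\sim\mu$ and set $Y=z(x)+e$;
- otherwise, draw $(x,v)\sim Q$ and set $Y=v+e$.

Then $P_1^n(\theta\in S)\geqslant1-\alpha$.

*Proof.* Draw $(\tilde x_j,v_j)$, $j=1,\ldots,N$, independently from $Q$. The $\tilde x_j$ are almost surely distinct. Let $y'$ equal $v_j$ at $\tilde x_j$ and equal $z$ elsewhere. Let $\nu'$ be $\mu/M$ plus mass $(1-1/M)/N$ at each $\tilde x_j$.

The pair $(y',\nu')$ satisfies assumption 1. Also $y'\in C_\theta$, because $y'=z$ almost everywhere under $\mu$. So $\theta$ is covered with probability at least $1-\alpha$.

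Now average over the $N$ draws. The sample can be coupled to agree with a sample from $P_1^n$ unless some index $j$ is selected twice, which has probability at most $n^2/N$. Let $N\to\infty$. □

Take $z=y+s$ and give the remainder the response $y-\omega s$. The observed input law and regression function are then exactly the true ones. To leading order, the only trace of the change is an extra conditional variance $\omega s^2$. By equation (4), this explains the fourth power in the norm.

**Theorem 3.** Let assumptions 1 and 2 hold, and let $S_n$ be any sets with confidence.

(a) There is a constant $C$, depending only on $\sigma$, $\epsilon$ and the bounds on $\omega$, such that for all $n$ and $\theta$,
$$\mathbb P(\theta\in S_n)\geqslant(1-\alpha)^2\exp\{-Cn\Delta(\theta)^4\}.$$

(b) If $\theta_n$ is diffuse and $n\Delta(\theta_n)^4\to D\in[0,\infty)$, then
$$\limsup_n\mathbb P(\theta_n\notin S_n)\leqslant\Phi\{\sigma^{-2}(D/2)^{1/2}-z_\alpha\}.$$

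The proof is in Appendix A.

### 5.2. Attaining the limit

**Assumption 3.** The pilot sample and estimates satisfy
$$n_0/n\to0,\qquad\|\hat y-y\|_{L^4(\mu)}=o_{\mathrm p}(n^{-1/4}),\qquad\sup|\hat\omega-\omega|=o_{\mathrm p}(1).$$

**Theorem 4.** Let assumptions 1–3 hold.

(a) If $n\Delta(\theta_n)^4\to\infty$, then $\mathbb P(\theta_n\notin\mathrm{OS})\to1$.

(b) If $\theta_n$ is diffuse and $n\Delta(\theta_n)^4\to D\in(0,\infty)$, then
$$\mathbb P(\theta_n\notin\mathrm{OS})\to\Phi\{\sigma^{-2}(D/2)^{1/2}-z_\alpha\}.$$

Both statements remain true if OS is built at levels $\alpha_n\to\alpha$.

The proof is in Appendix B. Parts (a) of theorems 3 and 4 show that, for any computer model, OS excludes a sequence with probability tending to 1 whenever some set with confidence does.

Assumption 3 needs no rate for $\hat\omega$. One fixed pilot meets it over a wide class of truths.

**Proposition 1.** Let $\mu$ be uniform on $[0,1]^d$. There is a single pilot procedure that satisfies assumption 3 whenever assumptions 1 and 2 hold, $\nu$ has a continuous density and $y$ is Hölder smooth of some order greater than $d/2$.

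*Proof.* Take $n_0\sim n/\log n$ and divide the cube into $J\asymp n^{1/2}/(\log n)^3$ equal cubes. In each, fit a polynomial of degree $\lfloor d/2\rfloor$ by least squares and clip it to $[0,1]$.

Each cube has an expected count of order $n^{1/2}(\log n)^2$. By Bernstein's inequality and a union bound, the normalized counts and Gram matrices are uniformly close to their expectations. The histogram $\hat h$ is therefore uniformly consistent, and so is $\hat\omega=1/\max(M\hat h-1,1/n)$.

The normalized Gram matrices also have uniformly bounded inverses, with probability tending to 1. Taylor's theorem and the normal maximal inequality then give, for some $\gamma>d/2$,
$$\sup|\hat y-y|=O_{\mathrm p}\{J^{-\gamma/d}+(J\log n/n_0)^{1/2}\}=o_{\mathrm p}(n^{-1/4}).\qquad\square$$

The properties can be collected in one set.

**Corollary 1.** Intersect BS at level $\alpha/n$ with OS at level $\alpha-\alpha/n$. Give BS a universally consistent pilot based on half of the data. The intersection has confidence. It is consistent under assumption 1 with independent, identically distributed inputs. Under assumptions 1–3 for the pilot of OS, it satisfies both conclusions of theorem 4.

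*Proof.* Confidence follows from a union bound, and consistency from theorem 2. Theorem 4 bounds the exclusion probabilities from below, and theorem 3 bounds them from above. □

### 5.3. Regular models

**Assumption 4.** The set $\Theta\subset\mathbb R^k$ is compact, and $\Theta^*$ is a single interior point $\theta^*$. The map $\theta\mapsto f_\theta$ is continuous into $L^2(\mu)$, and twice continuously differentiable into $L^\infty(\mu)$ near $\theta^*$. At $\theta^*$, the matrix $V=\frac12\nabla^2l(y,f_\theta)$ is positive definite and the components of $g=\nabla f_\theta$ are linearly independent.

Define
$$\|\phi\|_*=\left[\int|\phi|^{4/3}\left\{\frac{M}{\omega(1+\omega)}\right\}^{1/3}\mathrm d\mu\right]^{3/4},\qquad \Lambda(h)=\sup_{w\neq0}\frac{w^{\mathrm T}Vh}{\|w^{\mathrm T}g\|_*},$$
$$\pi(h)=\Phi\left\{\frac{\Lambda(h)^2}{\sqrt2\,\sigma^2}-z_\alpha\right\}.$$

**Theorem 5.** Let assumptions 1, 2 and 4 hold, and let $n^{1/4}(\theta_n-\theta^*)\to h$.

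(a) Any sets $S_n$ with confidence satisfy $\limsup_n\mathbb P(\theta_n\notin S_n)\leqslant\pi(h)$.

(b) If assumption 3 holds and $h\neq0$, then $\mathbb P(\theta_n\notin\mathrm{OS})\to\pi(h)$.

(c) Let $\mu$ be uniform on $[0,1]^d$. Part (a) remains true if coverage is required only for infinitely differentiable responses with values in $[0,1]$, and for independent inputs with an infinitely differentiable density of at least $1/M$.

The proof is in Appendix C.

Since $\pi(0)=\alpha$, parameters within $o(n^{-1/4})$ of the best one cannot be excluded with limiting probability above $\alpha$. Part (c) bears on the estimation of $\eta$. Suppose that the model lies in a Matérn space, which contains every infinitely differentiable function on the cube. If a data-driven bound preserves coverage for all discrepancies of finite norm under assumption 1, the resulting set is subject to the limit $\pi(h)$.

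## 6. What must be known

Each part of assumption 1 does necessary work.

**Proposition 2.** Let $\mu$ have no atoms and let $f_\theta\equiv\theta\in[0,1]$. Let the true response be $y\equiv1/2$. In each of the following cases, $\mathbb P(\theta\in S)\geqslant1-\alpha$ for every $n$ and every $\theta$.

(a) The inputs are fixed, and $S$ covers for all measurable responses in $[0,1]$ at that design.

(b) The inputs are drawn independently from $\mu$, and $S$ has confidence for every finite $M$.

(c) The inputs are drawn independently from $\mu$, and $S$ covers for all bounded responses, with no known range.

Furthermore:

(d) There are a zero-mean error law and a parameter $\theta\neq1/2$ such that, under those errors and independent inputs from $\mu$, every set with confidence retains $\theta$ with probability at least $1-\alpha$.

*Proof.* For (a), use the response that equals $1/2$ at the design points and $\theta$ elsewhere.

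For (b), apply lemma 2 with $z\equiv\theta$ and with $Q$ the law of $(x,1/2)$, where $x\sim\mu$. Then let $M\to\infty$.

For (c), use the response $1/2+(\theta-1/2)\mathbf 1_A/\mu(A)$ and let $\mu(A)\to0$.

For (d), fix $0<s\leqslant\min(1,M-1)/2$. Add to each normal error an independent variable that equals $s$ with probability $1/M$ and $-s/(M-1)$ otherwise. The data then have the law in lemma 2 with $\theta=1/2+s$. □

Part (d) shows that confidence and consistency cannot coexist when the error law is wholly unknown. Replication removes this obstacle.

**Proposition 3.** Suppose that assumption 1(iii) holds conditionally on all the earlier data. Suppose that each input yields two observations $Y_i,Y_i'\in[0,1]$ which, given $x_i$ and the earlier data, are independent with mean $y(x_i)$. Then, with probability at least $1-\alpha$,
$$\|y-\hat y\|_\mu^2\leqslant\frac M{n_1}\sum\{Y_i-\hat y(x_i)\}\{Y_i'-\hat y(x_i)\}+M\left\{\frac{2\log(1/\alpha)}{n_1}\right\}^{1/2}.$$

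*Proof.* Each product lies in $[-1,1]$. Given the earlier data, its mean is at least $\|y-\hat y\|_\mu^2/M$. Apply the Azuma–Hoeffding inequality. □

The parameters whose cells meet this ball form a valid set, and the argument of theorem 2 applies to it.

## 7. Relation to other methods

### 7.1. Sets that use a norm bound

Plumlee's set covers under deterministic designs, which proposition 2(a) rules out for any informative set of our kind. Under random designs the two can be compared.

Suppose that assumptions 1–4 hold, the model is exact and $\nu=\mu$. For every $\eta$, Plumlee's set contains the naive $\chi^2$-set (his proposition 2). By the central limit theorem, the naive set excludes $\theta^*+n^{-1/4}h$ with limiting probability
$$\Phi\{h^{\mathrm T}Vh/(\sqrt2\,\sigma^2)-z_\alpha\}.$$
In this case $\|\phi\|_*=(M-1)^{1/2}\|\phi\|_{L^{4/3}(\mu)}$, so $\Lambda(h)^2\geqslant h^{\mathrm T}Vh/(M-1)$. Thus OS loses nothing in rate. For $M\leqslant2$ it is asymptotically at least as accurate at every $h\neq0$, whatever $\eta$ is used.

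A correct norm bound still has value. Bias-aware intervals (Donoho, 1994; Armstrong and Kolesár, 2018) can use it to reach the rate $n^{-1/2}$ for smooth linear functionals. Theorem 5 measures the cost of giving it up.

### 7.2. Confidence balls and minimizers

Estimating the loss of a pilot fit, and the resulting radius $n^{-1/4}$, are familiar from confidence balls for an entire function (Li, 1989; Baraud, 2004; Robins and van der Vaart, 2006). BS applies that idea. Aronow and Lopatto (2026) constructed adaptive balls for binary regression under bounds on the design density alone, with coverage over smoothness classes. Lower bounds for balls do not by themselves constrain inference on a finite-dimensional parameter.

Takatsu and Kuchibhotla (2025) and Kim and Ramdas (2025) gave confidence sets for minimizers under weak conditions. In their settings the data come from the population that defines the loss, so the unknown difference between $\nu$ and $\mu$ does not arise.

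### 7.3. Impossibility results and mixtures

The resampling device in lemma 2 is used in distribution-free inference, for example by Barber (2020). Lee and Barber (2021) showed that repeated inputs help in that setting, as they do in proposition 3. Proposition 2(c) is the argument of Bahadur and Savage (1956). Bounding a bias by an unexplained variance is also central to sensitivity analysis (Chernozhukov *et al.*, 2022).

The rate $n^{-1/4}$ for nearly coincident mixture components goes back to Chen (1995). It also occurs for adaptive intervals in the Gaussian two-groups model with known variance (Wang *et al.*, 2026), which resembles lemma 2 without inputs. To our knowledge, the envelope (1), its $L^4$-geometry and its attainment by a set with finite sample coverage are new.

## 8. Concluding remarks

With a known range, error variance and overlap constant, calibration can have confidence and consistency without a smoothness bound. Smoothness affects only the quality of the pilot estimate. Once the pilot meets assumption 3, a better one cannot improve the limiting exclusion probabilities in theorem 4.

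Three cases are not settled here. For sequences that are not diffuse, we determine when exclusion with probability tending to 1 is possible, but not the exact limiting probability. We have not derived the envelope for non-normal errors or replicated data. Finally, the computer model has been treated as known, so emulation error is not covered.

## Appendix A: Proof of theorem 3

Let $P_0$ be the true law of one observation. Assume that $C_\theta$ is not empty, since otherwise part (a) is trivial. Write $s=s_\theta$ and $t_0=\epsilon/\sup\omega$.

Define $P_1$ by drawing $x\sim\nu$ and setting $Y=y(x)+U+e$. Given $x$, let $U=s(x)$ with probability $\omega/(1+\omega)$, and otherwise let
$$U=-\omega(x)s(x)\,\mathbf 1\{|s(x)|\leqslant t_0\}.$$
Then $y+U\in[0,1]$. By equation (4), the first alternative contributes the input measure $\mu/M$. Lemma 2 with $z=y+s$ therefore gives
$$P_1^n(\theta\in S_n)\geqslant1-\alpha.\tag{5}$$

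Put $\xi=\{Y-y(x)\}/\sigma$. The likelihood ratio is
$$\frac{\mathrm dP_1}{\mathrm dP_0}=1+\lambda,\qquad\lambda=\mathbb E_U\exp\left(\frac{U\xi}\sigma-\frac{U^2}{2\sigma^2}\right)-1.$$
If $U'$ is a conditionally independent copy of $U$, then
$$\mathbb E_0(\lambda^2\mid x)=\mathbb E\{\exp(UU'/\sigma^2)\mid x\}-1.$$
Where $|s|\leqslant t_0$, the variable $U$ has conditional mean 0 and variance $\omega s^2$, and $|U|=O(|s|)$. Taylor expansion gives, uniformly on that set,
$$\mathbb E_0(\lambda^2\mid x)=\frac{\omega^2s^4}{2\sigma^4}+O(s^6),\qquad\mathbb E_0(|\lambda|^3\mid x)=O(s^6).\tag{6}$$
The second bound uses $|\lambda|\leqslant C's^2\exp(C'|\xi|)$, which holds because the term linear in $U$ has mean 0.

*Part (a).* Where $|s|>t_0$, the conditional second moment is bounded by a constant, and hence by a constant times $s^4$. With equations (4) and (6), this gives $\mathbb E_0\lambda^2\leqslant C\Delta(\theta)^4$. By inequality (5) and the Cauchy–Schwarz inequality,
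$$(1-\alpha)^2\leqslant P_0^n(\theta\in S_n)\{1+C\Delta(\theta)^4\}^n.$$

*Part (b).* Take $\theta=\theta_n$. Since the sequence is diffuse, we can choose $t_n\to0$ with $n\,\nu(|s|>t_n)\to0$. Redefine $U=0$ where $|s|>t_n$. This changes $P_1^n$ by $o(1)$ in total variation, so inequality (5) holds up to $o(1)$.

Now $\mathbb E_0\lambda=0$, and equation (6) gives
$$n\mathbb E_0\lambda^2\to\zeta^2=\frac{D}{2\sigma^4},\qquad n\mathbb E_0|\lambda|^3=O(t_n^2)\to0.$$
Consequently $\max_{j\leqslant n}|\lambda_j|\to0$ and $\sum_{j\leqslant n}\lambda_j^2\to\zeta^2$ in probability. By Lyapunov's theorem, under $P_0^n$,
$$\log\frac{\mathrm dP_1^n}{\mathrm dP_0^n}=\sum_{j\leqslant n}\lambda_j-\frac12\sum_{j\leqslant n}\lambda_j^2+o_{\mathrm p}(1)\ \Rightarrow\ N(-\zeta^2/2,\zeta^2).$$
By Le Cam's third lemma (van der Vaart (1998), chapter 6), the limit under $P_1^n$ is $N(\zeta^2/2,\zeta^2)$.

The Neyman–Pearson lemma now shows that an event with $P_1^n$-probability at most $\alpha+o(1)$ has $P_0^n$-probability at most $\Phi(\zeta-z_\alpha)+o(1)$. Apply this to the event $\theta_n\notin S_n$. □

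## Appendix B: Proof of theorem 4

By a subsequence argument, we may condition on the pilot sample and treat the convergences in assumption 3 as deterministic. We may also assume that the cells are not empty. Put $D_n=n\Delta(\theta_n)^4$, which is bounded away from 0 in both parts.

### B.1. The estimated projection

The ratio of the norms $\|\cdot\|_{\hat\omega}$ and $\|\cdot\|_\omega$ tends to 1 uniformly, and $\|\hat y-y\|_\omega=o\{\Delta(\theta_n)\}$. The triangle inequality gives
$$n\|\hat s\|_\omega^4=D_n\{1+o(1)\},\qquad n\|\hat z-y\|_\omega^4=D_n\{1+o(1)\}.\tag{7}$$

In part (b), we claim that $\tau\to0$. Let $z=y+s_{\theta_n}$. The midpoint of $z$ and $\hat z$ lies in the cell, so Clarkson's inequality yields
$$\left\|\frac{\hat z-z}2\right\|_\omega^4\leqslant\frac{\|\hat z-y\|_\omega^4+\|z-y\|_\omega^4}2-\Delta(\theta_n)^4=o(1/n).$$
Hence $n\|\hat s-s_{\theta_n}\|_\omega^4\to0$. Markov's inequality and diffuseness give $n\,\mu(|\hat s|>t)\to0$ for every $t>0$, which proves the claim.

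In part (a), $\tau\leqslant1$ and $D_n\to\infty$. So in both parts
$$\tau=o(D_n^{1/2}),\qquad\bar a=O(\tau^2),\qquad L=O[\tau^2\log\{2/(\alpha\tau)\}]=o(D_n).\tag{8}$$

### B.2. The infimum over the cell

The first-order condition for $\hat z$ is
$$\int\hat\omega(1+\hat\omega)\hat s^3(z-\hat z)\,\mathrm d\mu\geqslant0\qquad\text{for all }z\in C_{\theta_n}.$$
By definition (3), $\hat z-c=(1+\hat\omega)\hat s$. The same inequality is therefore the first-order condition for minimizing the convex function $\int\hat\omega\hat s^2(z-c)^2\,\mathrm d\mu$ over the cell. Thus $\hat z$ minimizes this function too.

Removing the indicator from $a$ changes this integral, and those below, by $O\{\mu(|\hat s|>\tau)\}=O(\tau/n)$, uniformly in $z$. If $u$ denotes the left-hand side of rule (2), it follows that
$$u=\frac nM\int\omega(1+\omega)^2\hat s^4\,\mathrm d\mu+o(D_n).\tag{9}$$
In particular, $u$ is of exact order $D_n$.

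### B.3. The statistic

Write $T=\sum a(x_i)e_i^2+R$ as in lemma 1. Here $y-c=\hat\omega\hat s+(y-\hat y)$, and the second term is negligible relative to the first in $L^4$. Hölder's inequality and equation (4) give
$$\mathbb ER=n_1\int a(y-c)^2\,\mathrm d\nu=\frac nM\int\omega^2(1+\omega)\hat s^4\,\mathrm d\mu+o(D_n).$$
Subtract this from equation (9) and use equation (7):
$$u-\mathbb ER=n\|\hat s\|_\omega^4+o(D_n)=D_n\{1+o(1)\}.$$
Since $y-c$ is bounded, $\operatorname{var}(R)=O(\bar a\,\mathbb ER)$, which is $o(D_n^2)$ by equation (8).

For large $n$ we have $u>L$. Then $\theta_n$ is excluded exactly when $T-q<u-2(uL)^{1/2}$. This condition has the form
$$\sum a(x_i)e_i^2-q<D_n\{1+o_{\mathrm p}(1)\}.\tag{10}$$

The sum $\sum a(x_i)^2$ has mean $D_n\{1+o(1)\}$, by equations (4) and (7). Its variance is $O(\bar a^2D_n)=o(D_n^2)$. Given the inputs, $\sum a(x_i)e_i^2$ therefore has variance $2\sigma^4D_n\{1+o_{\mathrm p}(1)\}$.

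### B.4. Conclusion

In part (a), the level of the quantile $q$ lies in $[\alpha/2,\alpha]$. Chebyshev's inequality makes the left-hand side of condition (10) $O_{\mathrm p}(D_n^{1/2})$. The condition holds with probability tending to 1.

In part (b), $\bar a\to0$ and $\beta\to0$. Lyapunov's theorem, applied conditionally on the inputs, gives
$$\frac{\sum a(x_i)e_i^2-q}{\sigma^2(2D_n)^{1/2}}\ \Rightarrow\ N(z_\alpha,1).$$
So the probability of condition (10) tends to $\Phi\{\sigma^{-2}(D/2)^{1/2}-z_\alpha\}$. Nothing changes if the level converges to $\alpha$. □

## Appendix C: Proof of theorem 5

### C.1. Parts (a) and (b)

As a function of $t$, the difference $l(z,f_t)-l(y,f_t)$ is a constant minus $2\langle z-y,f_t\rangle$. By assumption 4 there is therefore a ball about $\theta^*$ with the following property. Whenever $\|z-y\|_\mu$ is small enough, $l(z,f_t)$ is strictly convex on the ball and all its global minimizers lie in the interior.

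For such a $z$ with values in $[0,1]$, and for $\theta$ in the ball,
$$z\in C_\theta\quad\Longleftrightarrow\quad\langle z-f_\theta,\nabla f_\theta\rangle=0.\tag{11}$$
With $z=y+s$ and $\theta=\theta_n$, the equation reads
$$\langle s,\nabla f_{\theta_n}\rangle=m_n,\qquad m_n=\tfrac12\nabla l(y,f_{\theta_n})=n^{-1/4}\{Vh+o(1)\}.$$

The norm $\|\cdot\|_*$ is dual to $\|\cdot\|_\omega$. So the smallest norm of a solution is
$$\sup_{w\neq0}\frac{w^{\mathrm T}m_n}{\|w^{\mathrm T}\nabla f_{\theta_n}\|_*}=n^{-1/4}\{\Lambda(h)+o(1)\}.$$
By the equality case of Hölder's inequality, the minimizer is a multiple of the real cube root of $w_n^{\mathrm T}\nabla f_{\theta_n}/\{\omega(1+\omega)\}$, for some unit vector $w_n$. These cube roots are uniformly bounded. Their norms are bounded away from 0, by linear independence. The minimizer therefore satisfies $\sup|s|=O(n^{-1/4})$.

For large $n$, then, $y+s$ has values in $[0,1]$ and belongs to $C_{\theta_n}$. Any closer point of the cell would also solve the equation in (11), so $s=s_{\theta_n}$. Hence $\theta_n$ is diffuse and $n\Delta(\theta_n)^4\to\Lambda(h)^4$. Theorems 3 and 4 give parts (a) and (b).

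### C.2. Part (c)

Confidence entered Appendix A only through inequality (5). It suffices to derive that inequality from smooth responses and densities.

Fix a large $n$ and put $z=y+s_{\theta_n}$. Draw $(\tilde x_j,v_j)$, $j\leqslant N$, as in lemma 2. The $\tilde x_j$ have density proportional to $\mathrm d\nu/\mathrm d\mu-1/M$, and $v_j=(y-\omega s_{\theta_n})(\tilde x_j)$. Both $z$ and the $v_j$ take values in $[\epsilon/2,1-\epsilon/2]$.

Choose smooth functions $z_r$ with values in this interval such that $\|z_r-z\|_\mu\to0$ as $r\to0$. Let $\chi$ be a smooth function with values in $[0,1]$ that equals 1 on the unit ball and vanishes outside the ball of radius 2. Let $\varphi$ be a smooth probability density supported in the unit ball.

As $r\to0$, the balls of radius $2r$ about the $\tilde x_j$ are disjoint and inside the cube with probability tending to 1. On that event, define
$$y_r(x)=z_r(x)+\sum_j\chi\left(\frac{x-\tilde x_j}r\right)\{v_j-z_r(x)\},$$
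$$\frac{\mathrm d\nu_r}{\mathrm d\mu}(x)=\frac1M+\frac{1-1/M}{Nr^d}\sum_j\varphi\left(\frac{x-\tilde x_j}r\right).$$
Then $\|y_r-z\|_\mu\to0$, uniformly in the draws.

By linear independence, there is a vector $\psi$ of $k$ smooth functions for which the matrix $\langle\nabla f_{\theta_n},\psi^{\mathrm T}\rangle$ is invertible. So we can choose coefficients $w_r$, tending to 0 uniformly, such that $y_r'=y_r+w_r^{\mathrm T}\psi$ solves the equation in (11). For small $r$, the function $y_r'$ is smooth, has values in $[0,1]$ and lies in $C_{\theta_n}$. Under $(y_r',\nu_r)$, the parameter $\theta_n$ is therefore covered with probability at least $1-\alpha$.

It remains to compare the averaged law of the sample with $P_1^n$, for fixed $n$ and $N$.

- Replace the mean $y_r'$ by $z$ for inputs drawn from $\mu$, and by $v_j$ for inputs drawn from the $j$th bump. This costs $o(1)$ in total variation as $r\to0$.
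- Except with probability $n^2/N$, no bump is selected twice. The observations from bumps are then independent copies of $(\tilde x+r\varsigma,\,v+e)$, where $\varsigma$ has density $\varphi$.
- The pair $(\tilde x,v+e)$ has a Lebesgue density. By continuity of translation in $L^1$, removing $r\varsigma$ also costs $o(1)$.

Letting $r\to0$ and then $N\to\infty$ gives inequality (5). □

## References

Armstrong, T. B. and Kolesár, M. (2018) Optimal inference in a class of regression models. *Econometrica*, **86**, 655–683.

Aronow, P. M. and Lopatto, P. (2026) Adaptive confidence sets for binary regression without design smoothness. *Preprint arXiv:2608.01309*.

Bahadur, R. R. and Savage, L. J. (1956) The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*, **27**, 1115–1122.

Baraud, Y. (2004) Confidence balls in Gaussian regression. *Ann. Statist.*, **32**, 528–551.

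Barber, R. F. (2020) Is distribution-free inference possible for binary regression? *Electron. J. Statist.*, **14**, 3487–3524.

Chen, J. (1995) Optimal rate of convergence for finite mixture models. *Ann. Statist.*, **23**, 221–233.

Chernozhukov, V., Cinelli, C., Newey, W., Sharma, A. and Syrgkanis, V. (2022) Long story short: omitted variable bias in causal machine learning. *Working Paper 30302*, National Bureau of Economic Research.

Donoho, D. L. (1994) Statistical estimation and optimal recovery. *Ann. Statist.*, **22**, 238–270.

Kennedy, M. C. and O'Hagan, A. (2001) Bayesian calibration of computer models (with discussion). *J. R. Statist. Soc.* B, **63**, 425–464.

Kim, I. and Ramdas, A. (2025) Locally minimax optimal confidence sets for the best model. *Preprint arXiv:2503.21639*.

Laurent, B. and Massart, P. (2000) Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, **28**, 1302–1338.

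Lee, Y. and Barber, R. F. (2021) Distribution-free inference for regression: discrete, continuous, and in between. *Adv. Neur. Inform. Process. Syst.*, **34**.

Li, K.-C. (1989) Honest confidence regions for nonparametric regression. *Ann. Statist.*, **17**, 1001–1008.

Mourtada, J. and Rosasco, L. (2022) An elementary analysis of ridge regression with random design. *C. R. Math.*, **360**, 1055–1063.

Plumlee, M. (2019) Computer model calibration with confidence and consistency. *J. R. Statist. Soc.* B, **81**, 519–545.

Robins, J. M. and Ritov, Y. (1997) Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.*, **16**, 285–319.

Robins, J. and van der Vaart, A. (2006) Adaptive nonparametric confidence sets. *Ann. Statist.*, **34**, 229–253.

Stone, C. J. (1977) Consistent nonparametric regression. *Ann. Statist.*, **5**, 595–620.

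Takatsu, K. and Kuchibhotla, A. K. (2025) Honest inference for stochastic optimization. *Preprint arXiv:2501.07772*.

Tuo, R. and Wu, C. F. J. (2015) Efficient calibration for imperfect computer models. *Ann. Statist.*, **43**, 2331–2352.

van der Vaart, A. W. (1998) *Asymptotic Statistics*. Cambridge: Cambridge University Press.

Wang, Q., Chai, S. and Gao, C. (2026) Adaptive confidence intervals in Efron's Gaussian two-groups model. *Preprint*.

Wong, R. K. W., Storlie, C. B. and Lee, T. C. M. (2017) A frequentist approach to computer model calibration. *J. R. Statist. Soc.* B, **79**, 635–648.
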